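# A/B/n Testing with Control and Subpopulations, Uniformly in the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of all arms that beat a control, when the quality of an arm is a weighted sum of its subpopulation means. Russac et al. (2021) gave a policy that does not need to know the risk $\delta$ and stops after $(1+o(1))T^\star\log(1/\delta)$ rounds on average. Their theorem concerns a fixed instance and three of their four modes of interaction. We determine the first-order sample complexity in all four modes, **uniformly in the number $K$ of arms**, for means in a compact set and gaps bounded away from zero. It is the value of a convex program in which each arm must be separated both from the control and from the arms on the other side of the control. A policy that is given $\delta$ attains this value. We also find the exact price of not being given $\delta$. There is none in the agnostic and oblivious modes. In the active and proportional modes, the worst-case price is a factor $4/3$. The theorem of Russac et al. is recovered by fixing the instance.

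## 1 Introduction

An A/B/n experiment compares $K$ variants of a product with a default version, the control. Russac et al. [1] formalized the search for all variants that improve on the control, in a stratified population, as the ABC-S problem. Their main result [1, Theorem 2] is a policy that reports a valid risk assessment at all times. On each instance $\mu$, the first time $\tau_\delta$ at which this risk falls to $\delta$ satisfies
$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}=T^\star(\mu),\tag{1}$$
and the constant $T^\star(\mu)$ is optimal.

This limit is taken with $K$ fixed, so it says nothing about experiments with many variants. The stopping threshold justified in [1] contains an additive term $K$. A Bonferroni correction would suggest $T^\star\log(K/\delta)$ rounds, which is not the right answer either. We replace (1) by a statement that holds uniformly in $K$. This raises two questions.

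First, what is the complexity? We show that it is the value $T$ of an explicit convex program. For example, take many unit-variance Gaussian arms, half of them $\Delta$ above the control and half $\Delta$ below. Then
$$T\sim\frac{2K}{\Delta^2}\max\Big\{\log\frac1\delta,\ \frac14\log\frac K\delta\Big\}.$$
Multiplicity is free up to $K\approx\delta^{-3}$. Beyond that point, the Bonferroni count is four times too large.

Second, can one sampling rule still serve all values of $\delta$? With many arms, the best subpopulation to sample can depend on $\delta$, and the answer depends on the mode of interaction. The best guarantee on $\mathbb E[\tau_\delta]/T$ that holds uniformly in $K$ as $\delta\to0$ is as follows.

| Mode | Policy given $\delta$ | One policy for all $\delta$ |
|---|---|---|
| Agnostic, oblivious | $1$ | $1$ |
| Active, proportional | $1$ | $4/3$ (worst case over models) |

**Related work.** The limit (1) builds on Track-and-Stop [2, 3]. Finite-confidence bounds for this approach are given in [4, 5], but they do not identify the leading term when $K$ grows. Degenne and Serré [6] recently found the optimal rate as $\delta\to0$ for any fixed dominated model. Their theory applies to the mixtures of the oblivious mode, for which [1] gave no optimal policy in general. Our contribution in that mode is therefore the uniformity in $K$.

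For many arms, lower bounds that average over relabellings appear in [7, 8], and we use the same device. For a known threshold with $k$ arms above it, Jamieson and Jain [9] obtain the order $\Delta^{-2}((K-k)\log k+k\log(K-k))$, using data-driven counts in their union bounds. These results, like the recent resolution of the gap-entropy conjecture for the best arm [10], do not give exact constants. Exact constants with many streams are known when each stream follows one of two known laws [11, 12]. Here the laws and the control are unknown, the arms are heterogeneous, and the subpopulation may have to be chosen.

Several of our tools are borrowed. The counting step adapts distilled sensing and sequential thresholding [13, 11]. Exploiting the empirical distribution of the parameters is Robbins's compound-decision idea [14]. Building tests from weak compactness is close to [15], and we combine independent runs by multiplying e-values [16]. The two-level trade-off behind the constant $4/3$ resembles the ski-rental problem [17].

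Section 2 defines the complexity, states the lower bound and compares the modes. Section 3 gives the policies and the main theorem. The proofs are in the appendices.

## 2 The complexity of the ABC-S problem with many arms

### 2.1 Mathematical framework

Rewards come from a regular one-parameter exponential family. Its densities are $e^{\theta z-\psi(\theta)}$ with respect to a nondegenerate measure $\xi$, and $\Theta=\{\psi<\infty\}$ is open. The means fill the interior $I$ of the convex hull of the support of $\xi$. We write $\nu_x$ for the law with mean $x$.

Arm $a\in\{0,\dots,K\}$ has a row of means $\mu_a\in\mathcal X=I^J$, and arm $0$ is the control. The quality of a row is $q(x)=\sum_i\beta_ix_i$, with $\beta$ known. For $b\in[K]$, let $\Delta_b=q(\mu_b)-q(\mu_0)$ and $s_b=\operatorname{sign}\Delta_b$. The target is $S(\mu)=\{b:\Delta_b>0\}$. The arms *opposite* to $b$ form the set $O_b=\{b'\in[K]:s_{b'}\ne s_b\}$.

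Let $\mathcal L$ be the set of instances with all $\Delta_b\neq0$. For a compact interval $M\subset I$ and $\gamma>0$, let $\mathcal L_K(M,\gamma)$ be the set of instances with $K$ variants, all means in $M$ and all $|\Delta_b|\ge\gamma$. Our policies do not know $M$ or $\gamma$.

A policy outputs a set $\hat S_t$ and a risk $\hat\delta_t$ in each round. As in [1], it is *safely calibrated* if
$$\mathbb P_\mu(\exists t:\ \hat S_t\ne S(\mu),\ \hat\delta_t\le\delta)\le\delta\qquad\text{for all }\mu\in\mathcal L,\ \delta\in(0,1).$$
We call $L=\log(1/\delta)$ the *level*, and write $\tau(L)=\tau_\delta=\inf\{t:\hat\delta_t\le\delta\}$.

**Modes of interaction.** In the *active* mode the learner chooses both the arm and the subpopulation. In the other modes, subpopulations are drawn i.i.d. from a known law $\alpha$ with positive entries. The learner sees the subpopulation before choosing the arm (*proportional*), after choosing it (*agnostic*), or never (*oblivious*). As in [1], the oblivious mode assumes $\beta=\alpha$.

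We treat the modes together by speaking of *channels*. In the first three modes there are $J$ channels, and a row $x$ has law $P_{x,i}=\nu_{x_i}$ on channel $i$. In the oblivious mode there is one channel, with $P_{x,1}=\sum_j\alpha_j\nu_{x_j}$. Let $d(x,y)$ be the vector with entries $d_i(x,y)=\mathrm{KL}(P_{x,i},P_{y,i})$.

An *allocation* is an array $N=(N_{a,i})\ge0$ indexed by arms and channels. Writing $|\cdot|$ for the sum of entries, its cost in rounds is
$$\operatorname{cost}(N)=\begin{cases}|N|&\text{active, oblivious},\\ \max_i\sum_aN_{a,i}/\alpha_i&\text{proportional},\\ \sum_a\max_iN_{a,i}/\alpha_i&\text{agnostic}.\end{cases}$$
The cost is monotone and sublinear. It lies between $|N|$ and a constant multiple of $|N|$.

### 2.2 General form of the complexity

Call $(y_0,y)\in\mathcal X^2$ *wrong for $b$* if $s_b(q(y)-q(y_0))\le0$. Define
$$\Lambda_b(N)=\inf_{(y_0,y)\text{ wrong for }b}\ \langle N_0,d(\mu_0,y_0)\rangle+\langle N_b,d(\mu_b,y)\rangle,$$
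$$\Gamma_b(N)=-\log\sum_{b'\in O_b}e^{-\langle N_b,\,d(\mu_b,\mu_{b'})\rangle},$$
with $\Gamma_b=\infty$ if $O_b$ is empty. By homogeneity, the characteristic time of [1] is
$$T^\star(\mu)=\min\{\operatorname{cost}(N):\Lambda_b(N)\ge1\text{ for all }b\}.$$
We say that $N$ is *feasible at level $L$* if it meets the constraints of the program
$$\boxed{\,T(\mu,L)=\min\{\operatorname{cost}(N):\ \Lambda_b(N)\ge L\text{ and }\Gamma_b(N)\ge L\text{ for all }b\in[K]\}.}\tag{2}$$
The constraint on $\Gamma_b$ is the new one. It charges for multiplicity only at the locations where opposite arms actually lie.

A policy that serves several levels cannot take back samples. For a nonempty set of levels $\mathbb L\subset[1,\infty)$, we therefore define
$$\rho(\mu,\mathbb L)=\inf_{N(\cdot)}\ \sup_{L\in\mathbb L}\frac{\operatorname{cost}(N(L))}{T(\mu,L)}.$$
The infimum is over coordinatewise nondecreasing paths such that $N(L)$ is feasible at level $L$. In particular, $\rho(\mu,\{L\})=1$.

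A policy can be built to favour one labelling of the arms, so the lower bound uses the average $\bar{\mathbb E}_\mu$ over the $K!$ relabellings of $\mu$. It is stated locally. An *$(r,k)$-box law* is a law on instances such that:

- the control row is fixed and the other rows are independent;
- each row has support of sup-norm diameter at most $r$;
- the variants have at most $k$ distinct marginal laws.

**Theorem 1.** *Fix a mode, $M$, $\gamma$ and $\varepsilon_0>0$. There are $r,c>0$ such that the following holds for all sufficiently large $L_0$, uniformly in $K$. Take any safely calibrated policy, any nonempty $\mathbb L\subset[L_0,\infty)$, and any $(r,e^{cL_0})$-box law $\Pi$ supported in $\mathcal L_K(M,\gamma)$. Then every Borel set on which*
$$\sup_{L\in\mathbb L}\frac{\bar{\mathbb E}_\mu[\tau(L)]}{T(\mu,L)}\ge(1-\varepsilon_0)\,\rho(\mu,\mathbb L)\tag{3}$$
*fails has $\Pi$-measure at most $e^{-cL_0}$.*

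With $\mathbb L=\{L\}$ and $L_0=L$, inequality (3) reads $\bar{\mathbb E}_\mu[\tau_\delta]\ge(1-\varepsilon_0)T(\mu,L)$. Taking $\Pi$ to be a point mass shows that it holds at *every* instance with at most $\delta^{-c}$ distinct rows. Taking $\Pi$ uniform shows that it holds on all but a fraction $\delta^c$ of any product of cells of a fixed fine grid inside the class.

### 2.3 Influence of the mode of interaction

**Proposition 1.**

*(a) In every mode, $\rho(\mu,[1,\infty))\le4/3$ for all $\mu\in\mathcal L$.*

*(b) In the agnostic and oblivious modes, $\rho(\mu,[L_0,\infty))\to1$ as $L_0\to\infty$, uniformly in $K$ and $\mu\in\mathcal L_K(M,\gamma)$.*

### 2.4 Relationship with the characteristic time

Let $h=\log(1+\min\{|S(\mu)|,K-|S(\mu)|\})$. Lemma 3 below shows that $T(\mu,L)$ is of order $K(L+h)$ on $\mathcal L_K(M,\gamma)$. The formula of [1] nevertheless remains exact for polynomially many arms.

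**Proposition 2.** *In every mode, $T^\star L\le T(\mu,L)\le T^\star(L+\log K)$. In the first three modes there is $c=c(M,\gamma)>0$ such that $T(\mu,L)=T^\star L$ on $\mathcal L_K(M,\gamma)$ whenever $K\le e^{cL}$.*

### 2.5 The Gaussian case

In this subsection the arms are Gaussian with unit variance.

**Proposition 3.** *Let $J=1$ and $\beta=1$. Let $n_b$ be the least $n\ge2L/\Delta_b^2$ such that $\sum_{b'\in O_b}e^{-n(\mu_b-\mu_{b'})^2/2}\le e^{-L}$. Then, uniformly over $L\ge1$ and $\mathcal L_K(M,\gamma)$,*
$$T(\mu,L)=(1+O(K^{-1/2}))\sum_bn_b.$$

This gives the example in the introduction. The next result shows that $4/3$ is sharp. It uses $\alpha=\beta$ and equal variances, a case in which the first three modes have the same $T^\star$ [1, Proposition 3].

**Proposition 4.** *Consider the active or the proportional mode, and let $\varepsilon>0$. There are $J$, $M$ and $\gamma$ with the following property when $\alpha=\beta$ is uniform. Along a sequence $K\to\infty$, there are instances $\mu\in\mathcal L_K(M,\gamma)$ with at most $J+2$ distinct rows, and levels $L_2>L_1\to\infty$, such that $\rho(\mu,\{L_1,L_2\})\ge4/3-\varepsilon$.*

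## 3 Algorithms

Both policies are sequences of independent *runs*. A run first bounds the number of arms in each small region of $\mathcal X$. It then applies a Bonferroni correction region by region.

**The scores.** A *dictionary* consists of a partition of $\mathcal X$ into $R$ cells and, for each cell $g$ and channel $i$, a finite set $\Phi_{g,i}$ of bounded functions. Each set contains $0$, and
$$\int e^\phi\,dP_{y,i}\le1\qquad\text{for all }\phi\in\Phi_{g,i},\ y\in g.\tag{4}$$
Let $F=\max_g\prod_i|\Phi_{g,i}|$. Given observations $X_{a,i,t}$ of arm $a$, its score against $g$ is
$$Z_a(g)=\sum_iZ_{a,i}(g),\qquad Z_{a,i}(g)=\max_{\phi\in\Phi_{g,i}}\sum_t\phi(X_{a,i,t}).$$

A run has a scale $v$, an integer precision $m\le v$, a dictionary, and tolerances $\varepsilon,\eta$. It also has levels $L_1<\dots<L_k$. These are either a single level in $[1,v]$, or the *grid* $L_j=jv/m$ for $j\le m^2$. Put $\omega=\log(5m^2RF^2)$ and $n_0=\lceil\sqrt v\rceil$.

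**The threshold.** Step 1 below produces a number $\bar K_g\ge1$ for each cell. A pair of cells $(g_0,g)$ is *excluded* for arm $b$ at level $L$ if
$$Z_0(g_0)\ge L+\omega\qquad\text{or}\qquad Z_0(g_0)+Z_b(g)\ge L+\omega+\log\bar K_g.\tag{5}$$
Arm $b$ is *certified with sign $s$* if every pair of cells containing a point $(y_0,y)$ with $s(q(y)-q(y_0))\le0$ is excluded. If both signs qualify, either is used.

**The sampling rule.** A *sweep* of an arm collects one observation per channel. In the proportional and agnostic modes, this means pulling the arm until every subpopulation has appeared and keeping the first observation of each. Each census, the pilot, the main sample and each clean-up use separate observations.

1. *Census.* For each cell $g$, start with all $K$ variants and sweep the remaining ones in cycles. Remove $b$ when $Z_b(g)\ge\log(4F)$. Stop when no arm remains, or at the end of the first cycle that brings the number of sweeps to at least $Kn_0$. If $V_g$ arms remain, set $\bar K_g=2V_g+8(mv+\omega)$.

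2. *Pilot.* Sweep every arm $n_0$ times and set $p_{a,i}(g)=(Z_{a,i}(g)/n_0-2\eta)_+$. The *predicted scores* of an allocation $N$ are $\sum_iN_{a,i}p_{a,i}(g)$.

3. *Plan.* Consider integer allocations with entries at least $n_0$ and cost at most $Kv^2$. Such an allocation is *promising* at level $L$ if its predicted scores certify at least $(1-2\varepsilon)K$ arms. Let $\hat T_j$ be the least cost of an allocation promising at $L_j$. *Abort* if $\hat T_1>Kv$ or $\hat T_k=\infty$. Otherwise choose $N^1\le\dots\le N^k$, with $N^j$ promising at $L_j$, to minimize $\max_j\operatorname{cost}(N^j)/\hat T_j$.

4. For $j=1,\dots,k$, do the following.
   - *Main sample.* Extend the main sample to $N^j$. Certify arms at level $L_j$ using the first $N^j_{a,i}$ observations of each arm and channel.
   - *Clean-up.* With new scores, sweep the control and the uncertified arms in cycles. Remove each arm once it is certified at level $L_j$.
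   - *Report* the set of arms with positive sign, at level $L_j$.

In the proportional mode, the main-sample requests for each subpopulation are queued in order of level, and each arrival serves the next request in its queue. In the agnostic mode, each arm is pulled until its current quotas are met, and surplus observations are kept for later levels. A run is cut off after $Kv^2$ rounds.

Lemma 5 and Appendix E fix the precision, the dictionary and the tolerances as functions of $v$ alone.

**The recommendation.** The *tuned policy* for a level $L\ge1$ makes runs $n=1,2,\dots$ with scale $2^nL$ and single level $L+n$. It recommends the first reported set, with risk $e^{-L}$.

The *anytime policy* takes no level as input. Its $n$-th run has scale $2^n$ and uses the grid. Let $W_l(S)$ be the highest level at which run $l$ has reported $S$ so far, or $0$ if it has not. When run $n$ reports $S$, the policy recommends $S$ with risk
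$$\min\Big\{1,\ 2^n\exp\Big(-\sum_{l\le n}W_l(S)\Big)\Big\}.\tag{6}$$
Both policies start with risk $1$ and keep their output unchanged between reports.

**Theorem 2.** *In each of the four modes, both policies are safely calibrated on all of $\mathcal L$. For all $M$ and $\gamma$, the following hold as $L\to\infty$, uniformly in $K\ge1$ and $\mu\in\mathcal L_K(M,\gamma)$.*

*(a) The policy tuned to $L$ satisfies $\mathbb E_\mu[\tau(L)]\le(1+o(1))\,T(\mu,L)$.*

*(b) For every fixed $L_0\ge1$, the anytime policy satisfies*
$$\mathbb E_\mu[\tau(L)]\le\big(\rho(\mu,[L_0,\infty))+o(1)\big)\,T(\mu,L).$$

These are the quantities that appear in the lower bound of Theorem 1. For a policy that is defined for every $K$ and takes no level as input, let
$$\mathcal R(M,\gamma)=\limsup_{L\to\infty}\ \sup_{K\ge1}\ \sup_{\mu\in\mathcal L_K(M,\gamma)}\frac{\mathbb E_\mu[\tau(L)]}{T(\mu,L)},$$
where the class is assumed nonempty.

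**Corollary 1.**

*(a) The anytime policy satisfies (1) at every $\mu\in\mathcal L$, in all four modes.*

*(b) In the agnostic and oblivious modes it has $\mathcal R=1$. No safely calibrated policy has $\mathcal R<1$.*

*(c) In the active and proportional modes it has $\mathcal R\le4/3$. For each $\varepsilon>0$, there is a Gaussian class on which every safely calibrated policy has $\mathcal R\ge4/3-\varepsilon$.*

## 4 Conclusion

Program (2) gives the sample complexity of ABC-S at every relative size of $K$ and $1/\delta$. When the learner can choose subpopulations or react to them, knowing $\delta$ in advance can save up to a quarter of the samples. This effect is absent for fixed $K$.

The results concern sample size only. The dictionaries are obtained by compactness, the plan is an exhaustive search, and we give no rate for the $o(1)$ terms. Efficient implementations and gaps that shrink with $K$ are not addressed.

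## A Divergences and allocations

The constants $C,c>0$ depend only on the family, $\alpha$, $\beta$, $M$ and $\gamma$, and may change between occurrences. We write $\|\cdot\|$ for the sup norm, and $T(L)$ for $T(\mu,L)$ when $\mu$ is fixed. Inequalities between vectors are coordinatewise.

We use the Donsker–Varadhan formula on a compact metric space:
$$\mathrm{KL}(P,Q)=\sup_{\phi\text{ continuous}}\Big\{\int\phi\,dP-\log\int e^\phi\,dQ\Big\}.$$
It implies that KL is jointly weakly lower semicontinuous.

Let $\bar I$ be the closure of $I$ in $[-\infty,\infty]$, with the metric $|\arctan x-\arctan y|$. At an endpoint $y$, let $\nu_y$ be the point mass at $y$. This defines $P_{y,i}$, as a law on $\bar I$, for all $y\in\bar I^J$.

**Lemma 1.** *The map $y\mapsto P_{y,i}$ is weakly continuous on $\bar I^J$. The map $d_i:M^J\times\bar I^J\to[0,\infty]$ is continuous, and finite on $M^J\times\mathcal X$.*

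*Proof.* Weak continuity of $\nu_y$ is clear inside $I$. Consider the upper endpoint; the lower one is symmetric. For $t\in I$ and $\theta>\theta_0$, the law with natural parameter $\theta$ gives $(-\infty,t]$ mass at most
$$\exp\{(\theta-\theta_0)t-\psi(\theta)+\psi(\theta_0)\}.$$
This tends to $0$ as $\theta\uparrow\sup\Theta$. If $\sup\Theta$ is finite, the reason is that $\psi(\theta)\to\infty$, by Fatou's lemma and openness of $\Theta$. Otherwise, $\psi(\theta)\ge\theta t'-O(1)$ for any $t'\in I$ with $t'>t$. This proves weak continuity, and hence lower semicontinuity of $d_i$.

Let $f_y$ be the density of the part of $P_{y,i}$ that is absolutely continuous with respect to $\xi$. Then $d_i(x,y)=\int f_x\log(f_x/f_y)\,d\xi$. If $f_y$ vanishes on a set of positive measure, this is infinite and upper semicontinuity is trivial.

Otherwise $|\log f_y(z)|=O(1+|z|)$ almost everywhere, because $f_y$ is a finite sum of exponentials of affine functions and of multiples of indicators of endpoint atoms. So $d_i(x,y)$ is finite.

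Let $(x_n,y_n)\to(x,y)$. We claim that $f_{y_n}(z)\ge f_y(z)e^{-\varepsilon_n(1+|z|)}$ for some $\varepsilon_n\to0$. It suffices to check each mixture component. The claim is clear if the limit is interior, or is an endpoint that is not an atom of $\xi$. If the limit is an upper endpoint atom $z_0$, its mass is $\xi(\{z_0\})/\int e^{\theta(z-z_0)}d\xi$. This tends to $1$ as $\theta\to\infty$, by dominated convergence. A lower endpoint atom is symmetric. Hence
$$d_i(x_n,y_n)\le\int f_{x_n}\big(\log(f_{x_n}/f_y)+\varepsilon_n(1+|z|)\big)\,d\xi\longrightarrow d_i(x,y).$$
The convergence is dominated, since $f_{x_n}$ is at most a constant times the sum of the densities at the two ends of $M$. ∎

Let $D$ be the maximum of $\|d\|$ on $M^J\times M^J$. For a dictionary, put $e_i(x,g)=\max_{\phi\in\Phi_{g,i}}\int\phi\,dP_{x,i}$.

**Lemma 2.** *In the following, $x,x',x_0$ range over $M^J$, $y$ over $\mathcal X$ and $s$ over $\{\pm1\}$.*

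*(a) For $r>0$, the number $\kappa(r)=1\wedge\inf\{\|d(x,y)\|:|q(x)-q(y)|\ge r\}$ is positive.*

*(b) For $\zeta>0$ and all small enough $\eta$, $\|d(x',y)\|\le2\eta$ implies $d(x,y)\ge d(x,x')-\zeta$.*

*(c) For $A,\zeta>0$ and all small enough $r$, the following hold whenever $\|d(x,y)\|\le A$.*

- *If $\|x-x'\|\le r$, then $d(x',y)\le d(x,y)+\zeta$.*
- *If $s(q(y)-q(x_0))\le r$, then some $y'\in\mathcal X$ has $s(q(y')-q(x_0))\le0$ and $d(x,y')\le d(x,y)+\zeta$.*

*(d) For $A,\eta>0$, there is a dictionary such that $d_i(x,y)\wedge A-\eta\le e_i(x,g)\le d_i(x,y)$ whenever $y\in g$.*

*Proof.* (a) Suppose $d(x_n,y_n)\to0$, and pass to a limit $(x,y)\in M^J\times\bar I^J$. Then $P_{x,i}=P_{y,i}$ for all $i$. In the first three modes this gives $y=x$. In the oblivious mode, $y$ must have finite coordinates, and comparing the means of the two mixtures gives $q(y)=q(x)$. In both cases $q(y_n)-q(x_n)\to0$.

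(b) A sequence of counterexamples with $\eta\to0$ has a limit point at which $P_{x',i}=P_{y,i}$ for all $i$. There $d(x,y)=d(x,x')$, which contradicts continuity.

(c) The function $d_i\wedge(A+\zeta+1)$ is uniformly continuous, which gives the first claim. For the second, we may assume $s(q(y)-q(x_0))>0$. Choose $j$ with $s\beta_j(y_j-x_{0,j})>0$, and replace $y_j$ by $y_j-sr/\beta_j$. This moves $y_j$ in the direction of $x_{0,j}\in M$ by $r/|\beta_j|$, so it stays in $I$ for small $r$. Uniform continuity applies again.

(d) Fix $y\in\bar I^J$. For each $x$ and $i$, the Donsker–Varadhan formula gives a continuous $\phi$ with
$$\int e^\phi dP_{y,i}<1,\qquad\int\phi\,dP_{x,i}>d_i(x,y)\wedge A-\eta.$$
By Lemma 1, both inequalities persist on a product neighbourhood of $(x,y)$. By compactness of $M^J$, finitely many functions serve all $x$ and $i$ on one neighbourhood of $y$. Cover $\bar I^J$ by finitely many such neighbourhoods, make them disjoint, intersect them with $\mathcal X$, and add the zero function. The upper bound on $e_i$ follows from (4) and the same formula. ∎

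Put $\kappa=\kappa(\gamma/2)$ and $\ell_b=L+\log(1+|O_b|)$. For $u\in\mathbb R_+^K$, let $N\oplus u$ be obtained by adding $u_b$ to every channel of arm $b$ and $\sum_bu_b$ to every channel of the control.

The functions $\Lambda_b$ and $\Gamma_b$ are nondecreasing, concave and upper semicontinuous. So the minima defining $T$ and $T^\star$ are attained, and $T$ is convex in $L\ge0$. Let $N^\star$ attain $T^\star$. For $b'\in O_b$ the pair $(\mu_0,\mu_{b'})$ is wrong for $b$, so $\langle N^\star_b,d(\mu_b,\mu_{b'})\rangle\ge1$. Consequently, for $t\ge0$,
$$\Lambda_b(N+tN^\star)\ge\Lambda_b(N)+t,\qquad\Gamma_b(N+tN^\star)\ge\Gamma_b(N)+t.\tag{7}$$
In particular, $T(L+t)\le T(L)+T^\star t$.

**Lemma 3.** *Let $\mu\in\mathcal L_K(M,\gamma)$ and $L\ge1$.*

*(a) Passing from $N$ to $N\oplus u$ raises $\Lambda_b$ and $\Gamma_b$ by at least $\kappa u_b$, and the cost by at most $C|u|$.*

*(b) If $N$ meets the two constraints of arm $b$, then $|N_b|\ge c\ell_b\ge c(L+h)$. Moreover, $\sum_{b\in U}\ell_b\le|U|(L+h)+K$ for all $U\subset[K]$.*

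*(c) If $N$ meets the constraints of all arms outside $U$, then $T(L)\le\operatorname{cost}(N)+C(|U|(L+h)+K)$.*

*(d) We have $cK(L+h)\le T(L)\le CK(L+h)$, $\ cK\le T^\star\le CK$, and $T(L)\le T^\star L+CK(h+1)$.*

*Proof.* (a) In a wrong pair, the quality of the control or that of arm $b$ has moved by at least $\gamma/2$. So the expression minimized in $\Lambda_b$ rises by at least $\kappa u_b$ for every wrong pair. Opposite arms differ in quality by at least $2\gamma$, which gives the claim for $\Gamma_b$.

(b) The pair $(\mu_0,\mu_0)$ gives $D|N_b|\ge\Lambda_b(N)\ge L$. If $O_b\neq\emptyset$, the other constraint gives $D|N_b|\ge L+\log|O_b|$. Next, $\ell_b=L+h$ except on the smaller side of the control. If that side has $k\ge1$ arms, each has $0\le\ell_b-L-h\le\log\frac{1+K}{1+k}\le K/k$.

(c) We always have $\Lambda_b\ge0$ and $\Gamma_b\ge-\log(1+|O_b|)$. Apply (a) with $u_b=\ell_b/\kappa$ on $U$ and $u_b=0$ elsewhere.

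(d) The bounds on $T$ follow from (b), and from (c) with $U=[K]$. Those on $T^\star$ follow from $D|N_b|\ge\Lambda_b(N)$ and (a). For the last bound, apply (a) to $LN^\star$ with $u_b=(\ell_b-L)/\kappa$. ∎

## B Lower bound: proof of Theorem 1

Let the policy relabel the arms uniformly at random before it starts. It remains safely calibrated, becomes equivariant under relabelling, and has expected stopping times $\bar{\mathbb E}_\mu[\tau(L)]$.

Let $\varepsilon>0$ be small, and take $\varepsilon/4$ as the constant $c$ of the theorem. Choose $r$ as in Lemma 2(c), for $A=1/\varepsilon$ and $\zeta=\varepsilon$. Decrease $r$ so that $r\sum_i|\beta_i|<2\gamma$, and so that $d$ changes by at most $\varepsilon$ when both arguments move by at most $r$ inside $M^J$. The correct answer is then a constant $S$ on the support $Q$ of $\Pi$.

**Step 1: repairing an allocation.** Fix $\mu^\circ\in Q$ and put $t_b=\varepsilon(\ell_b+|N_b|)$. Call $N$ *almost feasible* if the following hold at $\mu^\circ$ for every $b$:

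- $\Gamma_b(N)\ge L-t_b$;
- the expression minimized in $\Lambda_b$ is at least $L-t_b$ for every wrong pair with $\|d(\mu_b^\circ,y)\|\le1/\varepsilon$.

In that case $N'=N\oplus(t/\kappa)$ is feasible for $\mu^\circ$. Indeed, the argument of Lemma 3(a) restores the missing $t_b$. For any other wrong pair, the added samples alone contribute at least $t_b/\varepsilon\ge L$. By Lemma 3,
$$\operatorname{cost}(N')\le(1+C\varepsilon)\operatorname{cost}(N)+C\varepsilon T(\mu^\circ,L).\tag{8}$$
By the choice of $r$, an allocation feasible for any $\mu\in Q$ is almost feasible. Hence
$$T(\mu^\circ,L)\le(1+C\varepsilon)T(\mu,L)\qquad\text{for all }\mu,\mu^\circ\in Q.\tag{9}$$

**Step 2: the average allocation.** Suppose that (3) fails on $B\subset Q$, with $p=\Pi(B)>e^{-\varepsilon L_0/4}$. For $L\in\mathbb L$, let $N^\mu(L)$ be the expected numbers of observations at time $\tau(L)$ under $\mu$. Let $N(L)$ be its average under $\Pi(\cdot\mid B)$. This path is nondecreasing. Wald's identity gives $\operatorname{cost}(N^\mu(L))=\mathbb E_\mu[\tau(L)]$, which is finite on $B$.

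Put $\delta=e^{-L}$ and $E=\{\tau(L)<\infty,\ \hat S_{\tau(L)}=S\}$. For $\mu\in B$ and any instance $\lambda$, the transportation lemma [18, Lemma 1] gives
$$\sum_a\langle N_a^\mu,d(\mu_a,\lambda_a)\rangle\ \ge\ \mathrm{kl}(\mathbb P_\mu(E),\mathbb P_\lambda(E))\ \ge\ (1-\delta)\log\frac1{\mathbb P_\lambda(E)}-\log2,\tag{10}$$
where kl is the binary relative entropy. We show that $N=N(L)$ is almost feasible.

First replace rows $0$ and $b$ of $\mu$ by a wrong pair. After an arbitrarily small perturbation, the new instance is in $\mathcal L$ and has an answer other than $S$. So (10) gives the lower bound $(1-\delta)L-\log2$. Average over $B$ and apply Lemma 2(c). This gives the condition on $\Lambda_b$ when $L_0$ is large.

For $\Gamma_b$, let $G\subset O_b$ be the set of arms that share one marginal law $\pi$. Let $\Pi'$ be $\Pi$ with the law of row $b$ replaced by $\pi$. Under $\Pi'$ the correct answer is $S'=S\triangle\{b\}$, and the arms of $G\cup\{b\}$ are exchangeable. The outputs $S'\triangle\{b'\}$, for $b'\in G\cup\{b\}$, are therefore distinct and equally likely errors. One of them is $S$, so
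$$\mathbb P_{\Pi'}(E)\le\frac\delta{|G|+1}.$$
Draw $\mu$ from $\Pi(\cdot\mid B)$, and form $\lambda$ by redrawing row $b$ from $\pi$. The mean of $\mathbb P_\lambda(E)$ is at most $\mathbb P_{\Pi'}(E)/p$. Average (10) and use Jensen's inequality. For every $b'\in G$,
$$\langle N_b,d(\mu^\circ_b,\mu^\circ_{b'})\rangle+\varepsilon|N_b|\ \ge\ (1-\delta)\log\frac{p(|G|+1)}\delta-\log2\ \ge\ L+\log|G|-\frac{\varepsilon L_0}4-\delta\ell_b-\log2.$$
There are at most $e^{\varepsilon L_0/4}$ groups $G$. Summing the exponentials gives, for large $L_0$,
$$\Gamma_b(N)\ge L-\varepsilon|N_b|-\frac{\varepsilon L_0}2-\delta\ell_b-\log2\ge L-t_b.$$

**Step 3: conclusion.** The repaired path $N'(L)$ is nondecreasing and feasible for $\mu^\circ$. Let $\bar\rho=\sup_{\mu\in B}\rho(\mu,\mathbb L)$, which lies in $[1,4/3]$ by Proposition 1(a). Convexity of the cost, the failure of (3), and (9) give
$$\operatorname{cost}(N(L))\le(1-\varepsilon_0)(1+C\varepsilon)\,\bar\rho\,T(\mu^\circ,L).$$
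By (8), $\rho(\mu^\circ,\mathbb L)\le(1-\varepsilon_0)\bar\rho+C\varepsilon$. Taking the supremum over $\mu^\circ\in B$ gives a contradiction once $C\varepsilon<\varepsilon_0$. ∎

## C Results for specific modes and for Gaussian arms

### C.1 Proof of Proposition 1

(a) If $T(0)=0$, then by (7) the path $LN^\star$ is feasible and has ratio $1$. Suppose $T(0)>0$. The function $T$ is continuous and unbounded, so there is $\sigma>0$ with $T(\sigma)=\frac43T(0)$. Let $N^\sigma$ be optimal at level $\sigma$. By (7), the path
$$N(L)=N^\sigma+(L-\sigma)_+N^\star$$
is feasible and nondecreasing. Its ratio is at most $4/3$ for $L\le\sigma$.

For $L\ge\sigma$, change the units of cost and level so that $T(0)=T^\star=1$. Then $T(t)\ge t$ for all $t$, and in particular $\sigma\le4/3$. Convexity gives $T(L)\ge1+L/(3\sigma)$. Average these two lower bounds with weights $3\sigma/4$ and $1-3\sigma/4$:
$$\tfrac43T(L)\ \ge\ \tfrac43-\sigma+\Big(\sigma+\frac4{9\sigma}-\frac13\Big)L\ \ge\ \tfrac43-\sigma+L\ \ge\ \operatorname{cost}(N(L)).$$
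The middle inequality uses $\sigma+4/(9\sigma)\ge4/3$.

(b) By (7), the path $(L+\log K)N^\star$ is feasible. So, in every mode,
$$\rho(\mu,[L_0,\infty))\le1+\frac{\log K}{L_0}.\tag{11}$$
It remains to treat large $K$. Let $w=\alpha$ in the agnostic mode and $w=1$ in the oblivious mode. Let $n_b(L)$ be the least $n$ such that $N_b=nw$ satisfies $\Gamma_b\ge L$, and $\langle nw,d(\mu_b,y)\rangle\ge L$ whenever $(\mu_0,y)$ is wrong for $b$. Then $n_b$ is nondecreasing and $\sum_bn_b(L)\le T(L)$.

Fix $\varepsilon>0$, and take $r\le\gamma/2$ from Lemma 2(c) with $A=1/\varepsilon$ and $\zeta=\varepsilon$. Give arm $b$ the allocation $n_bw$, plus $u_b=\varepsilon(L+n_b)/\kappa$ on each channel. Give the control $L/\kappa(r)$ on each channel. This path is nondecreasing. To check feasibility, take a pair $(y_0,y)$ that is wrong for $b$.

- If $|q(y_0)-q(\mu_0)|\ge r$, the control contributes at least $L$.
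- If $\|d(\mu_b,y)\|>1/\varepsilon$, the extra samples contribute at least $L$.
- Otherwise, Lemma 2(c) gives $\langle n_bw,d(\mu_b,y)\rangle\ge L-\varepsilon n_b$. Since $|q(y)-q(\mu_b)|\ge\gamma/2$, the extra samples add at least $\kappa u_b\ge\varepsilon n_b$.

By Lemma 3(d), the ratio of this path is at most $1+C\varepsilon+C/(K\kappa(r))$. Use this bound for $K\ge1/(\varepsilon\kappa(r))$, and (11) for smaller $K$. ∎

### C.2 Proof of Proposition 2

The first claim follows from the definitions and (7). For the second, join $\mu_b$ to $\mu_{b'}$, with $b'\in O_b$, by a segment $y(t)$, $t\in[0,1]$, in the natural parameters. The map $t\mapsto q(y(t))$ is $C$-Lipschitz, so it equals $q(\mu_0)$ at some $t\le1-\gamma/C$. Convexity of KL in the second natural parameter gives $d(\mu_b,y(t))\le t\,d(\mu_b,\mu_{b'})$. Hence $\langle N_b^\star,d(\mu_b,\mu_{b'})\rangle\ge1+c$, and $\Gamma_b(LN^\star)\ge(1+c)L-\log K$. ∎

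### C.3 Proof of Propositions 3 and 4

For unit-variance Gaussian arms, a quadratic minimization [1, Appendix C] gives
$$\Lambda_b(N)=\frac{\Delta_b^2}{2\sum_i\beta_i^2(1/N_{0,i}+1/N_{b,i})}.\tag{12}$$

For Proposition 3, feasibility forces $N_b\ge n_b$. Conversely, the allocation $N_b=(1+K^{-1/2})n_b$, $N_0=2(1+\sqrt K)L/\gamma^2$ is feasible. The claim follows since $\sum_bn_b\ge cKL$.

For Proposition 4, fix $J\ge2$ and $w\ge2$, and let $k\to\infty$. The control row is $0$. The variants are:

- $\lceil\sqrt k\rceil$ *good* arms, with all means equal to $Y$;
- for each $i\in[J]$, $k$ *bad* arms of type $i$, with mean $Y-2\sqrt w$ in subpopulation $i$ and $Y-\sqrt{2w}$ in the others.

Choose $Y$ so that the bad arms have quality $-\sqrt2$. Then $Y>0$, and the instances lie in a class $(M,\gamma)$ that does not depend on $k$. Put $t=\log\lceil\sqrt k\rceil$, $L_1=\sqrt t$ and $L_2=t/(w-1)$. For a bad arm of type $i$, the constraint $\Gamma_b\ge L$ reads
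$$w\,(|N_b|+N_{b,i})\ge L+t.\tag{13}$$

We first bound $T$ from above. At level $L$, give each channel of a bad arm $(1+k^{-1/2})L/J$ samples, and each channel of the control $(1+\sqrt k)L/J$. By (12), $\Lambda_b\ge L$ for the bad arms. At level $L_2$, (13) holds as well. At level $L_1$, it holds after adding $t/(2w)$ samples to channel $i$ of each arm of type $i$. All channels carry equal loads, so the active and proportional costs agree. By Lemma 3(c), the good arms add $o(kt)$. Thus
$$T(L_1)\le(1+o(1))\frac{Jkt}{2w},\qquad T(L_2)\le(1+o(1))JkL_2.$$

Now take feasible $N(L_1)\le N(L_2)$ with ratio $\rho'\le2$. Sum (13) over the bad arms at level $L_1$, and use $|N|\le\operatorname{cost}(N)$. The total allocated to the bad arms on their own channels is at least $(2-\rho'-o(1))Jkt/(2w)$. The same then holds at level $L_2$.

Raising the other $J-1$ means of a bad arm of type $i$ by $\sqrt2J/(J-1)$ brings its quality to $0$. So $\Lambda_b\ge L_2$ forces $\sum_{j\ne i}N_{b,j}(L_2)\ge(1-1/J)^2L_2$. Adding the two contributions and dividing by $JkL_2$ gives
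$$\rho'+o(1)\ge\Big(1-\frac1J\Big)^2+(2-\rho')\frac{w-1}{2w}.$$
As $J,w\to\infty$, this inequality tends to $\rho'\ge1+(2-\rho')/2$, that is, $\rho'\ge4/3$. Fixing $J$ and $w$ large enough proves the claim. ∎

## D Analysis of a run

We generate in advance a separate i.i.d. table of observations for each census, the pilot, the main sample and each clean-up.

**Lemma 4 (validity).** *For every $\mu\in\mathcal L$, the probability of a wrong report at level $L_j$ is at most $e^{-L_j}/m^2$.*

*Proof.* Let $g_a$ be the cell of $\mu_a$, and let $K_g$ be the number of variants in cell $g$. Write $L=L_j$. By (4), along successive sweeps, $e^{Z_a(g_a)}$ is bounded by a sum of at most $F$ nonnegative supermartingales started at $1$. For $e^{Z_0(g_0)+Z_b(g_b)}$, at most $F^2$ are needed.

By Ville's inequality, an arm in $g$ ever reaches the removal threshold of the census of $g$ with probability at most $1/4$. These events are independent across arms. If $K_g>\bar K_g$, then $K_g>8(mv+\omega)$ and more than half of these arms were removed. By Hoeffding's inequality,
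$$\mathbb P(K_g>\bar K_g)\le e^{-(mv+\omega)}\le e^{-L-\omega}.\tag{14}$$

Consider the event that $Z_0(g_0)\ge L+\omega$, or that $Z_0(g_0)+Z_b(g_b)\ge L+\omega+\log K_{g_b}$ for some $b$. Since $\sum_b1/K_{g_b}\le R$, its probability is at most $(F+RF^2)e^{-L-\omega}$. For the main sample this follows from Markov's inequality, conditionally on the plan. For the clean-up it holds over all cycles at once, by Ville's inequality.

Outside these events, the pair $(g_0,g_b)$ is never excluded for $b$. So $b$ cannot be certified with sign $-s_b$. The total probability is at most $(R+2F+2RF^2)e^{-L-\omega}\le e^{-L}/m^2$. ∎

**Lemma 5 (efficiency).** *Fix $M$, $\gamma$ and $m$. There are a dictionary, tolerances $\varepsilon,\eta$ and a number $\underline v$ with the following property. Let $v\ge\underline v$, $K\ge1$ and $\mu\in\mathcal L_K(M,\gamma)$, and take either kind of list of levels. With probability at least $1-v^{-3}$, one of the following holds.*

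*(a) The run aborts within $Kv/m$ rounds, and $T(L_1)>Kv/2$.*

*(b) We have $T(L_1)\le2Kv$, and for each $j$ the $j$-th report is made within $\rho(\mu,\{L_1,\dots,L_k\})\,T(L_j)+Kv/m$ rounds.*

*Proof.* In this proof $C$ and $c$ may also depend on $m$. Primed constants may depend in addition on the tolerances and the dictionary. We take $v$ large in terms of all of these, but not in terms of $K$ or $\mu$. We ignore the cut-off, since the durations obtained are $O(Kv)$.

**Step 0: parameters.** By Lemma 3(b), there is $C_0$ such that $h\le C_0v$ whenever an allocation of cost at most $Kv$ meets the constraints of half the arms. By Lemma 3(d), there is $C_1\ge1$ such that $h\le C_0v$ implies $2T(mv)\le C_1Kv$.

Let $\varepsilon\le1/6$ be small. Set $A=D+1+m/\varepsilon$ and $\zeta=\varepsilon^2/(2C_1)$. Take $r\le\gamma/2$ from Lemma 2(c), and set $K_0=m/(\varepsilon\kappa(r))$. Take $\eta$ as in Lemma 2(b), with
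$$4\eta\le\min\{\zeta,\ \kappa(r)/2,\ \varepsilon/(C_1K_0)\}.$$
Finally, take the dictionary of Lemma 2(d).

Let $\mathcal V_g=\{b\in[K]:\max_ie_i(\mu_b,g)\le\eta\}$ be the set of arms *near* $g$. Such arms satisfy $\|d(\mu_b,y)\|\le2\eta$ for all $y\in g$. Lemma 2(a) and (d), applied to the arms with sign $s_b$, show that
$$y\in g,\ \ s_b(q(y)-q(\mu_0))\le\gamma/2\quad\Longrightarrow\quad\mathcal V_g\subset O_b\ \text{ and }\ \max_ie_i(\mu_b,g)\ge\kappa-\eta.\tag{15}$$

Call a random variable *tame* if it exceeds $t\ge0$ with probability at most $C'e^{-c't}$. Apply Jensen's inequality to the exponential of an average. It shows that the positive parts of at most $C'K$ tame variables sum to less than $Kn_0/2$, except with probability $C'e^{-c'\sqrt v}$. No independence is needed. We use this for a bounded number of sums, and discard the exceptional events.

**Step 1: the census.** By (14), we may assume $K_g\le\bar K_g$ for all $g$. For $b\notin\mathcal V_g$, the number of sweeps needed to reach the removal threshold is tame, by Hoeffding's inequality. So these arms use fewer than $Kn_0/2$ sweeps in total.

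Suppose the census of $g$ ends after $t$ cycles with $V_g>0$. Then the near arms used more than $Kn_0/2$ sweeps, so $t|\mathcal V_g|>Kn_0/2$. Each survivor outside $\mathcal V_g$ used $t$ sweeps, so there are at most $|\mathcal V_g|$ such survivors. Hence $V_g\le2|\mathcal V_g|$ in all cases, and for large $v$,
$$\omega+\log\bar K_g\le\log(1\vee|\mathcal V_g|)+\varepsilon v.\tag{16}$$

**Step 2: accuracy.** Call arm $a$ *accurate* in a sample if, for all $i$ and $g$, the score $Z_{a,i}(g)$ divided by its sample size is within $\eta$ of $e_i(\mu_a,g)$. In the pilot, and in each $N^j$ given the plan, an arm is inaccurate with probability at most $C'e^{-c'n_0}$.

By Markov's inequality, we may discard an event of probability $C'e^{-c'\sqrt v}$ and assume the following. In each of these samples, the control is accurate and at most $\varepsilon K$ variants are not. If $a$ is accurate in the pilot, then
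$$d_i(\mu_a,y)\wedge A-4\eta\ \le\ p_{a,i}(g)\ \le\ d_i(\mu_a,y)\qquad(y\in g).\tag{17}$$
If $a$ is also accurate in the main sample, its scores are at least its predicted scores. So at most $4\varepsilon K$ arms enter each clean-up.

**Step 3: promising allocations are nearly feasible.** Let $N$ be promising at level $L$. Let $b$ be accurate in the pilot and certified by the predicted scores. By (17), the predicted scores against the true cells are zero, so the certified sign is $s_b$. Then (5) and (17) give $\Lambda_b(N)\ge L$.

For $b'\in O_b$ with $\mu_{b'}\in g$, apply (5) to the cells of $(\mu_0,\mu_{b'})$. This gives
$$\langle N_b,d(\mu_b,\mu_{b'})\rangle\ge L+\omega+\log K_g.$$
Summing over $b'$ yields $\Gamma_b(N)\ge L+\omega-\log R\ge L$. Thus $N$ meets the constraints of all but at most $3\varepsilon K$ arms.

If $h>C_0v$, it follows that $\hat T_1>Kv$ and the run aborts. Also $T(L_1)>Kv$, so (a) holds by the time bound of Step 6. From now on assume $h\le C_0v$. Lemma 3(c) then gives
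$$T(L_j)\le\hat T_j+C\varepsilon Kv.\tag{18}$$

**Step 4: feasible allocations are nearly promising.** Let $N$ be feasible at a level $L\le mv$, with cost at most $C_1Kv$. Put $u=\lceil4\varepsilon v/\kappa\rceil$. Form $N^+$ by rounding $N$ up, adding $u$ to each channel of each variant, and adding $Ku$ to each channel of the control. We call these additions the *padding*. The map $N\mapsto N^+$ is monotone and adds at most $C\varepsilon Kv$ to the cost. We claim that $N^+$ is promising at level $L$.

All but at most $2\varepsilon K$ arms are accurate in the pilot and have $|N_b|\le C_1v/\varepsilon$. Fix such an arm $b$; it satisfies $(\zeta+4\eta)|N_b|\le\varepsilon v$. Let $(y_0,y)\in g_0\times g$ be wrong for $b$. We check (5) for the predicted scores, using (17). Note that if $d(\mu_0,y_0)$ or $d(\mu_b,y)$ has an entry above $A$, the padding alone contributes at least $u(A-4\eta)\ge4mv$.

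*Case $K\le K_0$.* For large $v$, the second threshold in (5) is at most $L+\varepsilon v$. So we may assume that no entry exceeds $A$. Then $N$ contributes at least $L-4\eta|N|\ge L-\varepsilon v$. One of the two qualities has moved by at least $\gamma/2$, so the padding adds at least $u\kappa/2\ge2\varepsilon v$.

*Case $K>K_0$ and $|q(y_0)-q(\mu_0)|\ge r$.* The padding of the control contributes at least $Ku\kappa(r)/2\ge2mv\ge L+\omega$.

*Case $K>K_0$ and $|q(y_0)-q(\mu_0)|<r$.* Now $s_b(q(y)-q(\mu_0))\le r$, so (15) applies, and the padding of $b$ contributes at least $2\varepsilon v$. There are two subcases.

- Suppose $\mathcal V_g=\emptyset$. By (16), the threshold is at most $L+\varepsilon v$, so we may assume $\|d(\mu_b,y)\|\le A$. Lemma 2(c) gives $y'$ such that $(\mu_0,y')$ is wrong for $b$ and $d(\mu_b,y)\ge d(\mu_b,y')-\zeta$. So $N_b$ contributes at least $L-\varepsilon v$.

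- Suppose $\mathcal V_g\ne\emptyset$. Since $\mathcal V_g\subset O_b$ and $\Gamma_b(N)\ge L$, some $b'\in\mathcal V_g$ has $\langle N_b,d(\mu_b,\mu_{b'})\rangle\ge L+\log|\mathcal V_g|$. By Lemma 2(b) and $A\ge D$, we have $p_{b,i}(g)\ge d_i(\mu_b,\mu_{b'})-\zeta-4\eta$. So $N_b$ contributes at least $L+\log|\mathcal V_g|-\varepsilon v$.

In both subcases, the total reaches the threshold by (16). This proves the claim.

**Step 5: the plan.** Step 4 and (18) give $|\hat T_j-T(L_j)|\le C\varepsilon Kv$ for all $j$. For small $\varepsilon$, an abort therefore implies $T(L_1)>Kv/2$, and the absence of an abort implies $T(L_1)\le2Kv$. In the latter case, with $\rho=\rho(\mu,\{L_1,\dots,L_k\})$, we have
$$\operatorname{cost}(N^j)\le\rho\,T(L_j)+C\varepsilon Kv.\tag{19}$$
For a single level this holds because $\operatorname{cost}(N^1)=\hat T_1$. For the grid, we have $cKv\le T(L_j)\le CKv$, so the errors above are relative errors of order $\varepsilon$. Apply Step 4 to a feasible chain of ratio at most $\rho+\varepsilon\le2$. The minimum in the plan is then at most $\rho+C\varepsilon$, which gives (19).

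**Step 6: durations.** Let $\sigma_n$ be a sum of $n$ i.i.d. positive variables with exponential tails and mean $\bar\sigma$. By Chernoff's bound, $\sup_n(\sigma_n-(1+\varepsilon)n\bar\sigma)$ is tame.

Apply this to the durations of sweeps. Simultaneously for all $n$, the first $n$ sweeps take at most $Cn$ rounds plus a tame variable. The censuses and the pilot therefore take at most $C'K\sqrt v$ rounds. This gives the time bound in (a).

Apply it next to the waiting times for each subpopulation in the main sample, separately for each arm in the agnostic mode. Reaching $N^j$ takes in total at most $(1+\varepsilon)\operatorname{cost}(N^j)$ main-sample rounds, plus at most $(K+1)J$ tame variables.

Finally, consider the clean-up at level $L_j$. Let $t_b$ be the first cycle at which $Z_a(g)\ge\ell_b+v$ for all $a\in\{0,b\}$ and all $g$ with $\max_ie_i(\mu_a,g)\ge\kappa/2$. It is defined from the tables for every $b$. By Hoeffding's inequality, $t_b-4(\ell_b+v)/\kappa$ is tame.

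Arm $b$ is certified by cycle $t_b$. Indeed, a wrong pair with $|q(y_0)-q(\mu_0)|\ge\gamma/2$ is excluded by the score of the control. Any other wrong pair is excluded by the score of $b$, by (15) and (16).

If $U$ is the set of arms in the clean-up, it uses at most $2\sum_{b\in U}t_b$ sweeps. Since $|U|\le4\varepsilon K$, Lemma 3(b) bounds this by $C(\varepsilon Kv+K)+Kn_0$. There are at most $m^2$ clean-ups.

Together with (19), the $j$-th report is made within $\rho T(L_j)+C\varepsilon Kv+C'K\sqrt v$ rounds. Choose $\varepsilon$ with $C\varepsilon\le1/(2m)$. Then choose $\underline v$ so large that the last term is at most $Kv/(2m)$ and the discarded events have total probability at most $v^{-3}$. ∎

## E Uniform optimality: proof of Theorem 2

Take compact intervals $M_m$ whose interiors increase to $I$. Apply Lemma 5 to $(M_m,1/m,m)$, and make the resulting $\underline v(m)$ increasing and at least $m^2$. A run at scale $v$ uses the parameters of the largest $m=m(v)$ with $\underline v(m)\le v$, or those of $m=1$ if there is none. Then $m(v)\to\infty$ and $m(v)\le\sqrt v$. For any fixed $(M,\gamma)$, Lemma 5 applies at all large scales. Below, $C$ again depends only on the model, $M$ and $\gamma$.

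**Safe calibration.** By Lemma 4, the tuned policy errs with probability at most $\sum_{n\ge1}e^{-L-n}\le e^{-L}$.

For the anytime policy, let $L_{l,j}$ be the levels of run $l$. By Lemma 4 and the independence of the runs,
$$E_n=\prod_{l\le n}\frac12\Big(1+\sum_je^{L_{l,j}}\,\mathbf 1\{\text{run }l\text{ makes a wrong report at level }L_{l,j}\}\Big)$$
is a nonnegative supermartingale with $E_0=1$. If run $n$ recommends a wrong set with risk at most $\delta$, then (6) gives $E_n\ge1/\delta$. By Ville's inequality, this happens for some $n$ with probability at most $\delta$.

**Part (a).** Let $L$ be large and $v_n=2^nL$. Imagine that all runs are carried out. Let $n^*$ be the last one for which the conclusion of Lemma 5 fails, or $0$ if there is none. The expected duration of the runs up to $n^*$ is at most $\sum_{n\ge1}2Kv_n^2v_n^{-3}\le CK$. Also $\mathbb E[v_{n^*}]\le CL$.

A later run aborts only if $Kv_n/2<T(L+n)\le CK(L+n+h)$. Since $n\le v_n/L$, this implies $v_n\le C(L+h)$. So the first run $n>n^*$ that does not abort has $v_n\le C(L+h)+2v_{n^*}$. Runs $n^*+1$ to $n$ last at most
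$$T(L+n)+\frac{2Kv_n}{m(L)}\le T(L)+CKv_n\Big(\frac1L+\frac1{m(L)}\Big).$$
Taking expectations gives $\mathbb E[\tau(L)]\le T(L)+o(1)K(L+h)$. Lemma 3(d) completes the proof of (a).

**Part (b).** Write $\rho=\rho(\mu,[L_0,\infty))\le4/3$, $v_n=2^n$ and $m_n=m(v_n)$. Fix a small $\varepsilon>0$. Choose $n_1$ such that, for $n>n_1$, Lemma 5 applies and
$$m_n\ge1/\varepsilon,\qquad v_n/m_n\ge L_0,\qquad n\le\varepsilon v_n.$$
Let $n^*$ be the last run after $n_1$ that violates the conclusion of Lemma 5 or makes a wrong report, or $n_1$ if there is none. For $n>n_1$, Lemmas 4 and 5 give $\mathbb P(n^*=n)\le8^{-n}+e^{-\sqrt{v_n}}$. Hence $\mathbb E[4^{n^*}]$ is bounded independently of $K$, $\mu$ and $L$. The runs up to $n^*$ last at most $2K4^{n^*}$ rounds.

By Lemmas 3(d) and 5, each run $l>n^*$ is of one of two kinds.

- It aborts. Then $Kv_l/2<CK(\varepsilon v_l+h)$, so $v_l\le Ch$. All such runs together last at most $C\varepsilon Kh\le C\varepsilon T(L)$ rounds.

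- It completes. Then $h\le Cv_l$, and it reports $S(\mu)$ at each of its levels $L'$. The number of rounds up to that report is at most
$$\rho T(L')+\varepsilon Kv_l\ \le\ \rho T^\star L'+CKv_l.\tag{20}$$

All late runs complete, so $\tau(L)$ is finite. Suppose it occurs at the report of level $L'$ in a run $n>n^*$. Let $W$ be the sum of the top levels $m_lv_l$ of the completed runs with $n^*<l<n$. No earlier report had risk at most $e^{-L}$, so (6) gives
$$W+L'\le L+n\log2+v_n/m_n\le L+2\varepsilon v_n.\tag{21}$$

If $W=0$, then run $n-1$ aborted or $n-1=n^*$. So $v_n\le Ch+2^{n^*+1}$. By (21), (7) and the left side of (20), run $n$ has lasted at most $\rho T(L)+C\varepsilon Kv_n$ rounds.

If $W>0$, let $l$ be the last completed run before $n$. Its final report did not reach risk $e^{-L}$, so $v_l/\varepsilon\le W\le L+\varepsilon v_l$. Hence $v_l\le2\varepsilon L$. Run $n-1$ is either run $l$ or an aborted run, so $v_n\le2v_l+Ch\le C\varepsilon L$. Sum the right side of (20) and use (21). The completed runs and run $n$ together last at most
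$$\rho T^\star(W+L')+CKv_n\ \le\ \rho T^\star L+C\varepsilon KL\ \le\ (\rho+C\varepsilon)T(L).$$

In every case,
$$\tau(L)\le(\rho+C\varepsilon)T(L)+CK4^{n^*}.$$
Take expectations and divide by $T(L)\ge cKL$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves (b). ∎

**Proof of Corollary 1.** Each $\mu\in\mathcal L$ lies in some $\mathcal L_K(M,\gamma)$. Theorem 2(b), Proposition 2 and (11) with $L_0\to\infty$ give $\limsup_L\mathbb E_\mu[\tau(L)]/L\le T^\star$. The reverse inequality follows from the bound $\mathbb E_\mu[\tau_\delta]\ge T^\star\,\mathrm{kl}(\delta,1-\delta)$, which holds in all four modes [1, Theorem 1 and Appendix B.3]. This proves (a).

The same lower bound and Proposition 2, at one fixed instance, give $\mathcal R\ge1$ for every safely calibrated policy. The upper bounds in (b) and (c) follow from Theorem 2(b) and Proposition 1.

For the lower bound in (c), apply Theorem 1 to point masses at the instances of Proposition 4, with $L_0=L_1\to\infty$. Since $T$ is invariant under relabelling, some relabelling of each instance has a ratio at least as large as the average in (3). ∎
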